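# Sharp Limits of Parameter Estimation in the Mutual Exclusivity Model of Cancer Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative model of Szczurek and Beerenwinkel describes a mutually exclusive gene set by its coverage, its impurity, and the false positive and false negative rates of the data. In their simulations, estimation of all four parameters required very large cohorts. It remained open whether a better algorithm could do with fewer patients. Here, we determine, up to absolute constants, how many patients are needed to estimate coverage and impurity, for every gene set size $n\ge4$ and every choice of which error rates are known. We assume coverage between 0.1 and 0.9, false negative rate at most 0.3, impurity between $\delta_0$ and $2\delta_0$, and false positive rate at most $\rho$, where $\delta_0\le\rho\le0.1$. For fixed $n$, $\rho$ and relative accuracy, the number of patients grows as $\delta_0^{-2}$ if both error rates are known, as $\delta_0^{-6}$ if one is known, and as $\delta_0^{-8}$ if neither is. In the last case, no gene set size brings it below order $(\rho/\delta_0)^4$. Moment estimators attain all bounds. In a five-gene setting simulated in the original study, $10^{10}$ patients do not suffice to reliably distinguish a false negative rate of 5% from zero. We also show that identifiability requires four genes, rather than three as originally stated.

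## Author Summary

Genes of one cancer pathway are often altered in different patients. To judge how clean such a pattern is, one has to separate true additional alterations from errors in mutation calling. A statistical model can in principle do this without knowing the error rates. We calculate how much data this takes for the best possible method, in the range of small error rates and impurities that is typical of applications. The cleanest patterns turn out to be the hardest to quantify, and adding genes helps only up to a point.

## Introduction

Mutually exclusive alterations are widely used to find cancer pathways [1–5]. Szczurek and Beerenwinkel [1] introduced a generative model of such patterns that accounts for observation errors. They stated that its parameters are identifiable from three or more genes, gave an expectation maximization (EM) algorithm, and proposed to rank patterns by estimated impurity and coverage. In their simulations, a few hundred patients sufficed when the error rates were given. With unknown rates, the estimates were poor at all realistic sample sizes. They therefore set the false negative rate to zero in their pan-cancer analysis.

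Simulations of one algorithm cannot show whether the obstacle lies in the algorithm or in the data. Sample complexity has been studied for the different task of finding a mutually exclusive gene set [6]. To our knowledge, no bounds are available for estimating the parameters of the model in [1].

The closest mathematical results concern finite mixtures. From $m$ observations, a regular two-component mixing distribution can be estimated at the worst-case rate $m^{-1/6}$ [7]. The rate is $m^{-1/8}$ for two Gaussians with unknown common variance [8], and sharp bounds are also known for two general Gaussians [9]. These results concern positive mixing measures. The exclusive alteration instead contributes the derivative of a point mass, as in local mixtures [10,11]. For two first-order local Dirac components, five moments generically give four algebraic solutions, and six give a unique one [11]. We borrow two ideas from this literature. One is to eliminate a parameter through a determinant of moments [12]. The other is to follow curves on which the low moments are constant [7,13].

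Here, we give matching lower and upper bounds for the mutual exclusivity model, uniformly in the number of genes and in the scales of impurity and false positive rate. First, we settle identifiability. Next, we derive the sample complexity with known and with unknown error rates. Finally, we construct an explicit example, and examine the extension to gene-specific mutation rates suggested in [1].

## Results

### Modeling and identifying mutual exclusivity

The data are $m$ independent binary vectors of length $n$, one per patient. A patient is covered with probability $\gamma$. In a covered patient, one uniformly chosen gene is altered, and each other gene is altered independently with probability $\delta$, the impurity. An uncovered patient has no true alteration. Each true 0 is then recorded as 1 with probability $\alpha$, and each true 1 as 0 with probability $\beta$, independently. We write $\theta=(\gamma,\delta,\alpha,\beta)$, and $P_\theta$ for the distribution of one observation. All proofs are given in Methods.

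**Proposition 1.** *Consider parameters with $0<\gamma,\delta<1$, $\alpha,\beta\ge0$ and $\alpha+\beta<1$. For $n\ge4$, they are determined by $P_\theta$. For $n=3$, every such $\theta$ with $\alpha,\beta>0$ lies on a curve of parameters that all give the same distribution. Coverage, impurity and both error rates vary strictly along this curve.*

Thus, the condition $n\ge3$ in Proposition 1 of [1] has to be replaced by $n\ge4$.

### The number of patients needed to estimate pattern quality

For $0<\delta_0\le\rho\le0.1$, let $\Theta$ be the set of parameters with

$$0.1\le\gamma\le0.9,\qquad \delta_0\le\delta\le2\delta_0,\qquad 0\le\alpha\le\rho,\qquad 0\le\beta\le0.3 .$$

Put $U=n\delta_0$ and $\Lambda=n\rho$. These are the scales of the numbers of impure and of false alterations per patient. We call an estimator *$\varepsilon$-accurate* if, for every $\theta\in\Theta$, with probability at least 0.9,

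$$|\hat\gamma-\gamma|\le\varepsilon\quad\text{and}\quad|\log(\hat\delta/\delta)|\le\varepsilon .$$

The estimator may use $n$, $\delta_0$, $\rho$, and the true values of the known error rates.

**Table 1. Sample complexity factor $M$.**

| Known rates | $M$ | Growth as $\delta_0\to0$, with $n,\rho$ fixed |
|---|---|---|
| $\alpha$ and $\beta$ | $1+\dfrac{\Lambda(1+\Lambda)}{U^2(1+U)^2}$ | $\delta_0^{-2}$ |
| $\beta$ only | $1+\dfrac{\Lambda^2(1+\Lambda)}{U^6}$ | $\delta_0^{-6}$ |
| $\alpha$ only | $\Lambda^2+\dfrac{\Lambda^2(1+\Lambda)(1+U^2)^2}{U^6}$ | $\delta_0^{-6}$ |
| neither | $\Lambda^2+\dfrac{\Lambda^3(1+\Lambda)(1+U^2)^2}{U^8}$ | $\delta_0^{-8}$ |

**Theorem 1.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following holds for all $n\ge4$, $0<\delta_0\le\rho\le0.1$ and $0<\varepsilon\le\varepsilon_0$, in each scenario of Table 1.*

*(i) If $m\le c_1M/\varepsilon^2$, no estimator is $\varepsilon$-accurate. This remains true if only $\delta$ is to be estimated, except when $\beta$ is known and $U^2>\Lambda$. If $\beta$ is unknown, it also remains true if only $\beta$ is to be estimated, to within $\varepsilon$.*

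*(ii) If $m\ge c_2M/\varepsilon^2$, an estimator that matches at most four moments is $\varepsilon$-accurate. On the same event of probability at least 0.9, it satisfies $|\hat\alpha-\alpha|\le\varepsilon\delta_0$ and $|\hat\beta-\beta|\le\varepsilon$.*

### Estimation with known error rates

The first two rows of Table 1 include the settings in which estimation succeeded in [1]. When $n\rho\le1$, we have $M\asymp\rho/(n\delta_0^2)$ with both rates known, and $M\asymp\rho^2/(n^4\delta_0^6)$ with only $\beta$ known. Here $\asymp$ denotes equality up to absolute constant factors.

The second formula agrees with two observations in [1]. Estimation deteriorates when the impurity falls to the level of the false positive rate, and it improves with gene set size. In both scenarios, $M$ is of constant order once $n\ge\rho/\delta_0^2$.

### Estimation with unknown error rates

When neither rate is known, the dependence on gene set size has four regimes:

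$$M\asymp\begin{cases}\rho^3/(n^5\delta_0^8), & n\le1/\rho,\\ \rho^4/(n^4\delta_0^8), & 1/\rho\le n\le1/\delta_0,\\ (\rho/\delta_0)^4, & 1/\delta_0\le n\le\rho/\delta_0^2,\\ (n\rho)^2, & n\ge\rho/\delta_0^2 .\end{cases}$$

Additional genes first help, then stop helping, and eventually make estimation harder. In the last regime, the single exclusive alteration is hidden among many others. An optimal estimator is obtained by solving one polynomial equation of degree at most four.

The theorem also determines the error when the scale of the impurity is not known in advance.

**Corollary 1.** *Fix $n\ge4$, and let $0.1\le\gamma\le0.9$, $0<\delta\le0.2$, $0\le\alpha\le0.1$ and $0\le\beta\le0.3$. The smallest bound on $|\hat\delta-\delta|$ that can be guaranteed with probability 0.9 has order $m^{-1/2}$ if both error rates are known, $m^{-1/6}$ if exactly one is known, and $m^{-1/8}$ if neither is known. The constants depend on $n$.*

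To show the size of the effect without unspecified constants, we take the setting of Figure S6 in [1].

**Proposition 2.** *Let $n=5$ and $\theta=(0.6,0.05,0.05,0.05)$.*

*(a) There is a parameter $\theta'$ with $\beta'=0$ such that every test between $\theta$ and $\theta'$ based on at most $10^{10}$ patients errs with probability at least $1/4$ under one of them.*

*(b) The same holds with $10^8$ patients for a parameter $\theta''$ with $\gamma''>0.75$, $\delta''>0.076$ and $\beta''<0.26$.*

At $m=10^5$, the largest sample size in that figure, the distributions of the whole dataset under $\theta$ and $\theta'$ have total variation distance below 0.002. Every estimator therefore behaves almost identically under the two.

### Estimation for unbalanced patterns

It was suggested in [1] to let genes have different probabilities of carrying the exclusive alteration. The extended model contains the balanced one, so its worst case is at least as hard. Even excluding balanced patterns leaves a sixth-power lower bound.

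**Proposition 3.** *Let $\pi$ be any known probability vector with all $\pi_g\ge1/(10n)$. Suppose that gene $g$ is the exclusive gene with probability $\tau\pi_g+(1-\tau)/n$, where $\tau\in[1/2,1]$ and $\theta\in\Theta$ are unknown. If $n\ge4$ and $U^2\le\Lambda$, then estimating $\log\delta$ to within $\varepsilon\le\varepsilon_0$ with probability 0.9 requires at least $c_1\varepsilon^{-2}\Lambda^2(1+\Lambda)/U^6$ patients.*

## Discussion

The estimation difficulties reported in [1] are a property of the model. Within $\Theta$, no algorithm can improve on the moment estimators by more than a constant factor in sample size. Large gains require outside knowledge of the error rates or a different kind of data. Fixing the false negative rate, as done in [1], reduces the exponent from eight to six. Proposition 2 shows, however, that in a typical setting the choice $\beta=0$ cannot be checked from the pattern itself.

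Our analysis has several limits. Theorem 1 is a worst-case statement, with lower bounds attained at $\alpha\asymp\rho$. It does not cover coverage near 0 or 1, or a prior bound on $\alpha$ much smaller than the impurity. We have not optimized its constants, and we do not show that the EM algorithm attains the bounds. Proposition 3 is a lower bound only. Finally, the results concern the estimation of pattern quality, which can be much harder than rejecting independence of the genes.

## Materials and Methods

We write $\lesssim$ and $O(\cdot)$ for bounds up to absolute constants. Put

$$\sigma_0=1,\qquad \sigma_j=\Lambda^{(j-1)/2}(1+\Lambda)^{1/2},\qquad t_j=\sigma_j/U^j\qquad(j\ge1).$$

In the order of Table 1, $S=\sqrt M$ is of order

$$1+\frac{Ut_2}{1+U},\qquad 1+t_3,\qquad \Lambda+(1+U^2)t_3,\qquad \Lambda+(1+U^2)t_4 .$$

Recall that $U\le\Lambda$. If $U^2\le\Lambda$, then $1\le t_1\le t_2\le\cdots$, and the last term in each expression dominates up to a constant. If $U^2>\Lambda$, then $U,\Lambda>1$ and all $t_j\le\sqrt2$. In that case $S\asymp1$ when $\beta$ is known, and $S\asymp\Lambda$ otherwise.

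### Moment representation of the model

In a covered patient, a non-exclusive gene is recorded as altered with probability $d=\alpha+\delta(1-\alpha-\beta)$. Define

$$a=n\alpha,\quad \lambda=nd,\quad u=\lambda-a,\quad v=1-\beta-d,\quad w=\gamma v .$$

We use coordinates $\xi=(\gamma,a,\lambda,v)$ in the domain $\Omega=\{0<\gamma<1,\ u>0,\ v>0\}$. The parameters are recovered as $\alpha=a/n$, $\beta=1-v-\lambda/n$ and $\delta=u/(u+nv)$. The domain contains all parameters of Proposition 1, and also points with negative error rates. On $\Theta$ we have $0.6U\le u\le2U$, $0.48\le v\le1$, $d\le0.3$ and $\lambda\le3\Lambda$.

Let $Q_x(y)$ be the probability of $y\in\{0,1\}^n$ under independent Bernoulli$(x/n)$ coordinates, viewed as a polynomial in $x$. Given that the patient is covered with exclusive gene $g$, the distribution is $Q_\lambda+v\nabla_g$, where

$$\nabla_g(y)=(2y_g-1)\prod_{g'\ne g}d^{y_{g'}}(1-d)^{1-y_{g'}} .$$

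The average of $\nabla_g$ over $g$ is the derivative $Q'_\lambda$. Hence

$$P_\theta(y)=L[Q_x(y)],\qquad L[f]=(1-\gamma)f(a)+\gamma f(\lambda)+wf'(\lambda).\tag{1}$$

We call $L[x^j]$ the $j$-th moment. For $j\le n$, it equals $n^j$ times the probability that $j$ specified genes are all recorded as altered. The first $n$ moments and $P_\theta$ thus determine each other.

Dots denote derivatives along a path in $\Omega$. At a given point of the path, write $f(x)=F(z)$ with $z=(x-a)/u$. Differentiating $L$ gives

$$\dot L[f]=A\,(F(1)-F(0))+B\,F'(0)+C\,F'(1)+D\,F''(1),\tag{2}$$

where the coefficients $(A,B,C,D)$ correspond bijectively to tangent vectors through

$$\dot\gamma=A,\qquad \dot a=\frac{uB}{1-\gamma},\qquad \dot\lambda=\frac{u^2D}{w},\qquad \gamma\dot v=uC-\frac{u^2D}{v}-vA .\tag{3}$$

With $q=(1-1/n)u^2/v$, it follows that

$$\gamma\dot\beta=qD-uC+vA .\tag{4}$$

Every cubic satisfies $F''(1)=-6(F(1)-F(0))+2F'(0)+4F'(1)$. For cubics, therefore,

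$$\dot L[f]=(A-6D)(F(1)-F(0))+(B+2D)F'(0)+(C+4D)F'(1).\tag{5}$$

By Hermite interpolation, the three functionals of $F$ in (5) are linearly independent on cubics, and the four in (2) are linearly independent on quartics.

### Identifiability

**Lemma 1.** *The points of $\Omega$ that share their first three moments with a given point form a single smooth curve, parametrized by $\lambda$ in an open interval. Along it, $(A,B,C,D)=(w/u^2)(6,-2,-4,1)$. The quantities $\gamma,u,\delta,\beta$ and the fourth moment strictly increase, while $a$ and $w$ strictly decrease.*

*Proof.* Let $L$ belong to the given point, and put $\mu_j(s)=L[(s-x)^j]$, so that $\mu_j'=j\mu_{j-1}$. By (1), a point of $\Omega$ with $\lambda=s$ has the same first three moments exactly when its coordinates satisfy

$$\mu_1(s)=(1-\gamma)u-w,\qquad\mu_2(s)=(1-\gamma)u^2,\qquad\mu_3(s)=(1-\gamma)u^3 .$$

With $W=\mu_2^2-\mu_1\mu_3$, these equations give

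$$u=\mu_3/\mu_2,\qquad\gamma=1-\mu_2^3/\mu_3^2,\qquad w=W/\mu_3 .\tag{6}$$

The admissible values of $s$ therefore form the set $J=\{\mu_2>0,\ \mu_3>0,\ W>0,\ \gamma>0\}$. We show that $J$ is an interval. The quantity $V=\mu_2-\mu_1^2$ does not depend on $s$, and $W''=-2V$.

If $V>0$, then $\mu_2>0$ everywhere, $\mu_3$ is increasing and $W$ is concave. The first three conditions define an interval $J_0$.

If $V\le0$, then $\mu_1<0$ on $J$. Indeed, $0\le\mu_1<(1-\gamma)u$ would imply $\mu_1^2<\mu_2$. Thus $J\subseteq J_0=\{\mu_1<-\sqrt{-V},\ \mu_3>0\}$. This set is an interval because $\mu_3$ increases where $\mu_2>0$. The first three conditions hold throughout it.

In both cases, $d\gamma/ds=6\mu_2^2W/\mu_3^3>0$ on $J_0$. Hence $J=J_0\cap\{\gamma>0\}$ is an interval.

The tangent follows from (5) and $\dot\lambda=1$. Equations (3) and (4), together with $\dot w=uC-\gamma\dot\lambda$, give the stated signs for the parameters. By (2), the fourth moment has derivative $2u^4D=2wu^2>0$. ∎

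**Proof of Proposition 1.** By Lemma 1, four moments determine $\xi$. For $n=3$, the distribution is constant along the curve of Lemma 1. If $\alpha,\beta>0$, nearby points of this curve are valid parameters. ∎

Lemma 1 also shows that three moments determine $\xi$ when either error rate is known. If both are known, two moments suffice. In that case $v=1-\alpha-\beta-u/n$, and

$$L[x-a]=\gamma(u+v),\qquad \frac{L[(x-a)^2]}{L[x-a]}=u+v-\frac{v^2}{u+v}.$$

The ratio strictly increases with $u$, so it determines $u$ and then $\gamma$. In every scenario, therefore, $r$ moments determine $\xi$, where $r\in\{2,3,4\}$ is the number of unknown parameters.

### Parameter estimation

Let $e_j$ be the $j$-th elementary symmetric polynomial, and $Y$ an observation. Define a statistic $\hat f(Y)$ for polynomials $f$ of degree at most four, by linearity from

$$\widehat{x^j}=n^je_j(Y)\Big/\binom nj .$$

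It has expectation $L[f]$. Let $\hat L[f]$ be its average over the patients.

The estimator is the unique point of $\Omega$ that has the known error rates and whose first $r$ moments agree with $\hat L$. If no such point exists, the output is arbitrary. There is one exception: when only $\alpha$ is known and $U^2>\Lambda$, we ignore that knowledge and use four moments.

For $r=4$, compute the $\mu_j$ from $\hat L$. Then $\hat\lambda$ is the root in $J$ of $\mu_2\mu_4-\mu_3^2$, a polynomial of degree at most four, and (6) gives the other coordinates.

**Sampling error.** For $\theta\in\Theta$, put

$$N(f)=\sum_{j=0}^4\sigma_j\big(|f^{(j)}(a)|+|f^{(j)}(\lambda)|\big).$$

**Lemma 2.** *With probability at least 0.9, $|(\hat L-L)[f]|\lesssim m^{-1/2}N(f)$ simultaneously for all $f$ of degree at most four.*

*Proof.* The statistic for $(x-np)^j$ is $n^je_j(Y-p)/\binom nj$, with $p$ subtracted from each coordinate. Let $1\le j\le4$, and recall that $\binom nj\ge(n/j)^j$.

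For an uncovered patient, take $p=\alpha$. Products of distinct centered coordinates are orthogonal, so the second moment is at most $j^ja^j\lesssim\sigma_j^2$.

For a covered patient, take $p=d$ and condition on the exclusive gene. Separating its coordinate gives

$$\mathbb E\,e_j(Y-d)^2\le\binom{n-1}jd^j+\binom{n-1}{j-1}d^{j-1}.$$

The second moment is thus at most $j^j(\lambda^j+j\lambda^{j-1})\lesssim\sigma_j^2$. Expanding $f$ around $a$ in the first case and around $\lambda$ in the second gives $\mathbb E\hat f^2\lesssim N(f)^2$.

The centered statistics $\hat f-L[f]$ span a subspace of $L^2(P_\theta)$ of dimension at most four. For an orthonormal basis, the sum of the squared sample means has expectation at most $4/m$. The claim follows from the Markov and Cauchy–Schwarz inequalities. ∎

**Stability.** Let $R=\min(1,U)$ if $r=4$, and $R=U$ otherwise. We use the norm

$$\|\dot\xi\|=|\dot\gamma|+|\dot v|+(|\dot a|+|\dot\lambda|)/R .$$

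Put $S_*=(1+U^2)(1+t_3)$ if only $\alpha$ is known, and $S_*=S$ otherwise.

**Lemma 3.** *Let $\theta\in\Theta$. Let $\mathcal E$ be a linear functional on polynomials of degree at most $r$, with $\mathcal E[1]=0$ and $|\mathcal E[f]|\le\eta N(f)$. Suppose that $\eta S_*$ is below a sufficiently small absolute constant. Then exactly one $\xi'\in\Omega$ has the known error rates and satisfies $L'=L+\mathcal E$ on these polynomials. Moreover, $\|\xi'-\xi\|\lesssim\eta S_*$.*

*Proof.* Uniqueness was shown above. Let $\mathcal N$ be the ball of radius $0.05$ around $\xi$. On $\mathcal N$, we have $u\asymp U$ and $\gamma,1-\gamma,v\asymp1$. We first prove the following claim.

*At any point of $\mathcal N$, a tangent vector that preserves the known rates and satisfies $|\dot L[f]|\le\eta N(f)$ for $\deg f\le r$ has $\|\dot\xi\|\lesssim\eta S_*$.*

Here $N$ remains centered at $\xi$, whereas $z$ and (2)–(5) refer to the current point. For any fixed polynomial $F$ of degree at most $r$,

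$$N(f)\lesssim1+t_1+\dots+t_r\lesssim1+t_r .$$

Put $G=\eta(1+t_r)$.

*Neither rate known.* Equation (2) gives $A,B,C,D=O(G)$. If $U\le1$, the claim follows from (3). Otherwise, take $F=z^2(z-1)^2$, for which $\dot L[f]=2D$. Its double zeros lie within $R\le\sqrt\Lambda$ of the centers of $N$. Therefore

$$N(f)\lesssim(R^2+\sigma_1R)/U^2+t_2+t_3+t_4\lesssim t_2+t_4 .$$

Now (3) gives

$$\|\dot\xi\|\lesssim UG+\eta U^2(t_2+t_4)\lesssim\eta(\Lambda+U^2t_4)\lesssim\eta S .$$

*Only $\alpha$ known.* Here $B=0$, so (5) gives $A,C,D=O(G)$. By (3), $\|\dot\xi\|\lesssim(1+U^2)G$.

*Only $\beta$ known.* By (5), each of $A-6D$, $B+2D$ and $C+4D$ is $O(G)$. Substituting in (4) yields

$$(q+4u+6v)D=O((1+U)G).$$

Hence $D=O(G/(1+U))$ and $A,B=O(G)$. Equation (3) and $\dot v=-\dot\lambda/n$ give $\|\dot\xi\|\lesssim G$.

*Both rates known.* Here $B=0$. Taking $F=z$ and $F=z^2$ shows that $A-2D$ and $C+2D$ are $O(G)$. By (4), $(q+2u+2v)D=O((1+U)G)$. Thus

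$$|\dot\lambda|/U\lesssim UG/(1+U)\lesssim\eta S,$$

and $\dot v=-\dot\lambda/n$ obeys the same bound. For the coverage, take $f=uz$, which has $N(f)\lesssim U+\sigma_1$. This gives

$$(u+v)\dot\gamma+(1-1/n)\gamma\dot\lambda=O(\eta(U+\sigma_1)).$$

If $U^2\le\Lambda$, then $\sigma_1\le Ut_2$, and otherwise $\sigma_1\le1+U$. In both cases $|\dot\gamma|\lesssim\eta S$. This proves the claim.

The known rates impose affine constraints on $\xi$, leaving $r$ free coordinates. Taking $\eta=0$ in the claim shows that the Jacobian of the first $r$ moments in these coordinates is invertible on $\mathcal N$. The equation $\dot L=\mathcal E$ therefore defines a smooth vector field on the constrained part of $\mathcal N$, of norm $O(\eta S_*)$. Its trajectory from $\xi$ stays in $\mathcal N$ for unit time and ends at the required point. ∎

**Proof of Theorem 1(ii).** Apply Lemma 3 with $\mathcal E=\hat L-L$ and $\eta\asymp m^{-1/2}$, as permitted by Lemma 2. If only $\alpha$ is known and $U^2\le\Lambda$, then $S_*\lesssim S$. If only $\alpha$ is known and $U^2>\Lambda$, the four-moment estimator has $S_*\asymp\Lambda\asymp S$. In all cases, $\|\hat\xi-\xi\|\lesssim S/\sqrt m$. Since $R\le U$ and $\delta=u/(u+nv)$, the errors in $\gamma$, $\log\delta$, $\beta$ and $\alpha/\delta_0$ are all $O(\|\hat\xi-\xi\|)$. ∎

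### Lower bounds

For a path of distributions, let $I=\sum_y\dot P(y)^2/P(y)$ be the Fisher information. Let $\Theta_1$ be the part of $\Theta$ where $0.7\le\gamma\le0.8$ and $\alpha\ge\rho/4$. On $\Theta_1$, we have $a\asymp\lambda\asymp\Lambda$.

**Lemma 4.** *Let $U^2\le\Lambda$, $\theta\in\Theta_1$ and $k\in\{2,3,4\}$. Suppose that $|A|,|B|,|C|,|D|\le h$, and that $\dot L$ vanishes on polynomials of degree below $k$. Then $I\lesssim h^2/t_k^2$.*

*Proof.* We have

$$\frac{Q_x(y)}{Q_a(y)}=\prod_g\Big(1+\frac{(x-a)(y_g-\alpha)}{a(1-\alpha)}\Big)=\sum_j\frac{(x-a)^j\,e_j(y-\alpha)}{(a(1-\alpha))^j}.\tag{7}$$

Under $Q_a$, the functions $e_j(y-\alpha)$ are orthogonal, with second moments at most $(a(1-\alpha))^j/j!$. By (2), $|\dot L[(x-a)^j]|\le(j^2+1)hu^j$ for $j\ge2$. Consequently,

$$\sum_y\frac{\dot P(y)^2}{Q_a(y)}\le h^2\sum_{j\ge k}\frac{(j^2+1)^2}{j!}\Big(\frac{u^2}{a(1-\alpha)}\Big)^j\lesssim h^2\frac{U^{2k}}{\Lambda^k}.\tag{8}$$

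If $\Lambda\ge1$, then $\sigma_k^2\asymp\Lambda^k$, and the bound $P\ge(1-\gamma)Q_a$ completes the proof.

Let $\Lambda<1$, so that $\sigma_k^2\asymp\Lambda^{k-1}$. For $y\ne0$, choose $g$ with $y_g=1$. The event that the patient is covered with exclusive gene $g$ gives

$$P(y)\ge\gamma(1-\beta)Q_\lambda(y)/\lambda\gtrsim Q_a(y)/\Lambda .$$

Here we used $Q_\lambda\ge(1-d)^nQ_a$ and $(1-d)^n\ge e^{-2\lambda}\ge e^{-6}$. By (8), the nonzero $y$ contribute $O(h^2U^{2k}/\Lambda^{k-1})$ to $I$.

For $y=0$, we have $P(0)\gtrsim1$. The $j$-th Taylor coefficient of $(1-x/n)^n$ at $a$ is at most $1/j!$ in absolute value. Since $U<1$, this gives $|\dot P(0)|\lesssim hU^k$. This term is also within the stated bound. ∎

**Proof of Theorem 1(i).** We use the two-point method [14]. Start at $(\gamma,\delta,\alpha,\beta)=(0.75,\,1.5\delta_0,\,\rho/2,\,0.15)$. In each scenario, we construct a smooth vector field on $\Theta_1$ that preserves the known rates and has three properties:

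1. $|\dot\gamma|+|\dot v|+(|\dot a|+|\dot\lambda|)/U\lesssim1$.
2. The target parameter changes monotonically, at a rate bounded away from zero.
3. $I\lesssim1/M$.

By property 1, the trajectory stays in $\Theta_1$ for a time bounded below by an absolute constant. By property 2, after time $T\asymp\varepsilon$ the target has changed by more than $2\varepsilon$. By property 3, the distributions at the two ends satisfy

$$\mathrm{TV}(P_0^{\otimes m},P_T^{\otimes m})\le\sqrt m\,\big\|\sqrt{P_0}-\sqrt{P_T}\big\|_2\lesssim\varepsilon\sqrt{m/M}.$$

An estimator that succeeds with probability 0.9 at both ends forces this distance to be at least 0.8. Hence $m\gtrsim M/\varepsilon^2$.

For the target $\log\delta$, it suffices to check property 2 for the log odds $\ell=\log(u/(nv))$, because $d\log\delta=(1-\delta)\,d\ell$. We have

$$\dot\ell=(\dot\lambda-\dot a)/u-\dot v/v .$$

**The case $U^2\le\Lambda$.** We use the following fields.

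| Known rates | $(A,B,C,D)$ | $k$ | Order of $h$ |
|---|---|---|---|
| neither | $(6,-2,-4,1)/(1+U^2)$ | 4 | $1/(1+U^2)$ |
| $\alpha$ only | $(2,0,-2,1)/(1+U^2)$ | 3 | $1/(1+U^2)$ |
| $\beta$ only | $(-2q-2u,\ q+2u+2v,\ q-2v,\ u+2v)/(1+U^2)$ | 3 | $1$ |
| both | $(-q,\ 0,\ q,\ u+v)/(U+U^2)$ | 2 | $(1+U)/U$ |

Substitution in (2) shows that $\dot L$ vanishes below degree $k$. Equations (3) and (4) show that the known rates are preserved and that property 1 holds. In each row $t_k/h\asymp S$, so Lemma 4 gives property 3.

In the first two rows, $\dot\lambda>0$, $\dot a\le0$, and $-\dot v\asymp\dot\beta\asymp1$. Thus property 2 holds for both $\ell$ and $\beta$.

In the last two rows, $\dot v=-\dot\lambda/n$, which gives

$$\dot\ell=\frac{uD}{\gamma(1-\delta)v}-\frac B{1-\gamma}.$$

In the fourth row this is of order one. In the third row, use $\gamma(1-\delta)\ge1/2$, $1-\gamma\le0.3$ and $q\ge3u^2/(4v)$ to obtain

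$$(1+U^2)\dot\ell\le2\Big(\frac{u^2}v+2u\Big)-\frac{10}3\Big(\frac{3u^2}{4v}+2u+2v\Big)\le-\frac{u^2}{2v}-6v .$$

So $-\dot\ell\gtrsim1$, as required.

**The case $U^2>\Lambda$.** If $\beta$ is known, vary only $\gamma$, at unit speed, and take it as the target. Revealing whether a patient is covered can only increase the information. Hence $I\le1/(\gamma(1-\gamma))\lesssim1\asymp1/M$.

If $\beta$ is unknown, take $\dot\gamma=\dot a=0$, $\dot\lambda=1$ and $\dot v=-1$. Property 1 holds because $U>1$. Property 2 holds because $\dot\ell\ge1$ and $\dot\beta=1-1/n$.

Let $K=\sum_gy_g$. By (1), and by (7) with $\lambda$ in place of $a$,

$$\dot P=wQ''_\lambda=wQ_\lambda\,\frac{2e_2(y-d)}{\lambda^2(1-d)^2}.$$

Summing over the possible exclusive genes gives $P\ge\gamma(1-\beta)Q_\lambda K/\lambda$. Also $P(0)\ge(1-\gamma)Q_\lambda(0)$. Since $\lambda\ge1/4$, we obtain $P\gtrsim Q_\lambda(K+1)/\lambda$.

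Now $2e_2(y-d)=(K-\lambda)^2-\sum_g(y_g-d)^2$, and the last sum is at most $K+\lambda$. Under $Q_\lambda$, the count $K$ is binomial, so $\mathbb E(K-\lambda)^8\lesssim\lambda^4$ and hence $\mathbb E\,e_2^4\lesssim\lambda^4$. Moreover,

$$\mathbb E(K+1)^{-2}\le2\,\mathbb E\frac1{(K+1)(K+2)}\le\frac2{\lambda^2}.$$

By the Cauchy–Schwarz inequality,

$$I\lesssim\lambda^{-3}\,\mathbb E\frac{e_2^2}{K+1}\lesssim\lambda^{-2}\asymp1/M .\qquad∎$$

### Worst-case rates

**Proof of Corollary 1.** Take $\rho=0.1$, and allow constants to depend on $n$. Let $k=1,3,4$ when two, one or no error rates are known, respectively. Then $S\asymp S_*\asymp\delta_0^{-k}$.

For the lower bound, take $\delta_0$ to be a small multiple of $m^{-1/(2k)}$. For large $m$, we have $U^2\le\Lambda$ and $m\le c_1M/\varepsilon_0^2$. Theorem 1(i) then forces an error of order $\delta_0$.

For the upper bound, consider all allowed parameters with the known rates. Choose one whose first $r$ moments are closest to those of $\hat L$ in maximum norm, up to a tolerance $1/m$. With probability 0.9, its moments differ from the true ones by at most $\eta\asymp m^{-1/2}$.

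Apply Lemma 3 at whichever of these two parameters has the larger impurity, with $\delta_0$ equal to half of that impurity. This is possible because, for fixed $n$ and $\rho$, the coefficients of $f$ are $O(N(f))$. If $\delta_0^k$ exceeds a large multiple of $\eta$, the lemma gives $|\hat\delta-\delta|\lesssim\eta\delta_0^{1-k}\lesssim\eta^{1/k}$. Otherwise, $|\hat\delta-\delta|\le2\delta_0\lesssim\eta^{1/k}$. ∎

### Unbalanced patterns

**Proof of Proposition 3.** The distribution of an observation is now

$$P_\theta+w\tau\sum_g(\pi_g-1/n)\nabla_g .$$

Start at the same $\theta$ as in the proof of Theorem 1(i), with $\tau=1$. Follow the field $(A,B,C,D)=(-2,1,1,0)/(1+U)$, and vary $\tau$ so that $w\tau$ is constant. By (3), $\lambda$ is constant and $0<\dot w\lesssim1$. Thus $\tau$ stays in $[1/2,1]$ for a time bounded below. The added term is constant, so $\dot P$ is the same as in the balanced model.

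The field has property 1. It has $\dot a>0$ and $\dot v\asymp1$, so $-\dot\ell\gtrsim1$. It annihilates quadratics. The proof of Lemma 4 bounds $P$ from below using only the uncovered patients and the fact that each gene is exclusive with probability $\gtrsim1/n$. It therefore applies here and gives $I\lesssim t_3^{-2}$. The two-point argument yields $m\gtrsim t_3^2/\varepsilon^2$, which is the claim after decreasing $c_1$ and $\varepsilon_0$ if necessary. ∎

### The five-gene example

**Proof of Proposition 2.** At $\theta$, we have $a=0.25$, $\lambda=0.475$, $u=0.225$ and $w=0.513$. Follow the curve of Lemma 1, writing $\lambda=0.475+\Delta$. Then

$$\mu_1=-0.423+\Delta,\qquad\mu_2=0.02025-0.846\Delta+\Delta^2,$$

$$\mu_3=0.00455625+0.06075\Delta-1.269\Delta^2+\Delta^3 .$$

Equation (6) gives the following rounded values.

| $\Delta$ | $\gamma$ | $\delta$ | $\alpha$ | $\beta$ | $u$ | $w$ |
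|---|---|---|---|---|---|---|
| $-0.0005$ | 0.5686 | 0.0459 | 0.0511 | $-0.006$ | 0.2189 | 0.5179 |
| $0$ | 0.6 | 0.05 | 0.05 | 0.05 | 0.225 | 0.513 |
| $0.003$ | 0.7510 | 0.0761 | 0.0422 | 0.257 | 0.2668 | 0.4864 |

By Lemma 1, the whole segment lies in $\Omega$, and each column is monotone along it. Let $\theta'$ be the point where $\beta=0$, which has $-0.0005<\Delta<0$. Let $\theta''$ be the point with $\Delta=0.003$.

For $f$ of degree at most five, (2) gives

$$\dot L[f]=2wu^2f^{(4)}(a+3u/5)/24$$

along this curve, as one checks on $F=z^j$ for $j\le5$. Apply this to $f(x)=(1+x(s-1)/5)^5$, the generating function of $K$ under $Q_x$, and integrate over $\lambda$. The generating function of $K$ changes by

$$c\,(s-1)^4(1-p+ps),\qquad c=\frac2{125}\int wu^2\,d\lambda .$$

Here $p$ is a weighted average of $(2\alpha+3d)/5$ along the segment, so $0.06\le p\le0.08$. The table gives $|c|\le2.1\times10^{-7}$ for $\theta'$ and $|c|\le1.8\times10^{-6}$ for $\theta''$.

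The coefficients of this polynomial, and the probabilities given by (1), obey the following bounds.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Absolute coefficient of $s^j$ in $(s-1)^4(1-p+ps)$, at most | 0.94 | 3.7 | 5.4 | 3.4 | 0.7 | 0.08 |
| $P_\theta(K=j)$, at least | 0.32 | 0.47 | 0.17 | 0.025 | 0.0017 | 0.000046 |

The count $K$ is sufficient, because the distributions are invariant under permutations of genes. Summing the squared coefficients divided by the probabilities shows that the $\chi^2$ divergence from $P_\theta$ is at most $1100c^2$. This is below $5\times10^{-11}$ for $\theta'$ and below $4\times10^{-9}$ for $\theta''$.

The Kullback–Leibler divergence is at most $\chi^2$. By Pinsker's inequality [14], the total variation distance for $m$ patients is thus at most $\sqrt{m\chi^2/2}$. At the stated sample sizes it is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. For $\theta'$ and $m=10^5$, the distance is below 0.002. ∎

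## References

1. Szczurek E, Beerenwinkel N (2014) Modeling mutual exclusivity of cancer mutations. *PLoS Comput Biol* 10: e1003503.
2. Vandin F, Upfal E, Raphael BJ (2012) De novo discovery of mutated driver pathways in cancer. *Genome Res* 22: 375–385.
3. Leiserson MDM, Wu HT, Vandin F, Raphael BJ (2015) CoMEt: a statistical approach to identify combinations of mutually exclusive alterations in cancer. *Genome Biol* 16: 160.
4. Constantinescu S, Szczurek E, Mohammadi P, Rahnenführer J, Beerenwinkel N (2016) TiMEx: a waiting time model for mutually exclusive cancer alterations. *Bioinformatics* 32: 968–975.
5. Canisius S, Martens JWM, Wessels LFA (2016) A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. *Genome Biol* 17: 261.
6. Vandin F, Raphael BJ, Upfal E (2016) On the sample complexity of cancer pathways identification. *J Comput Biol* 23: 30–41.
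7. Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann Stat* 46: 2844–2870.
8. Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann Stat* 48: 1981–2007.
9. Hardt M, Price E (2015) Tight bounds for learning a mixture of two Gaussians. In: *Proceedings of STOC 2015*. pp 753–760.
10. Marriott P (2002) On the local geometry of mixture models. *Biometrika* 89: 77–93.
11. Grosdos Koutsoumpelias A, Wageringel M (2018) Moment ideals of local Dirac mixtures. arXiv:1809.09934.
12. Lindsay BG (1989) Moment matrices: applications in mixtures. *Ann Stat* 17: 722–740.
13. Akinshin A, Goldman G, Golubyatnikov V, Yomdin Y (2017) Accuracy of reconstruction of spike-trains with two near-colliding nodes. arXiv:1701.01482.
14. Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer. Chapter 2.
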